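# Eigenvector Inconsistency and Optimal Shrinkage Without an Asymptotic Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal eigenvalue shrinkage is computed from limiting formulas for the eigenvectors of the empirical covariance matrix. Donoho and Feldman found that, in the spiked model, one set of formulas serves in every asymptotic framework. We show that for Gaussian data the formulas require neither a limit nor a model for the covariance.

Our main result is an explicit upper bound on the joint density of an empirical eigenvalue and its eigenvector. It holds for every sample size $n$, dimension $p$, and positive definite covariance $\Sigma$.

From it we deduce that the Ledoit–Péché formulas describe *individual* eigenvectors, with no assumption on $\Sigma$. For each of the leading $\min(p,(1-\delta)n)$ eigenvectors, the shrinkage formula has relative error $O((\log(n+p)/n)^{1/4})$. We also establish the Baik–Ben Arous–Péché transition for an eigenvalue in an arbitrary spectrum, with an explicit error bound. At regular spectral edges we improve the known overlap rate from $n^{-1/6}$ to the optimal $n^{-1/2}$, up to a logarithm. This settles the Gaussian case of a question of Lin and Pan.

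## 1 Introduction

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, with empirical covariance $S=\frac1n\sum x_ix_i'$. Write
$$m=\min(n,p),\qquad N=n+p,\qquad \gamma=p/n .$$
The theoretical covariance has eigenvalues $\ell_1\ge\dots\ge\ell_p>0$ and eigenvectors $u_j$. The nonzero eigenvalues of $S$ are $\lambda_1>\dots>\lambda_m$, with eigenvectors $v_i$. Both principal component analysis and covariance shrinkage depend on the position of the $v_i$ relative to the $u_j$.

### 1.1 Two Limiting Formulas

Under proportional growth, random matrix theory gives two descriptions of this position.

1. *The cosine formula.* Let $\Sigma$ be the identity apart from one spiked eigenvalue $\ell$. Above the Baik–Ben Arous–Péché (BBP) transition $\ell=1+\sqrt\gamma$,
$$\lambda_1\to\ell+\frac{\gamma\ell}{\ell-1},\qquad \langle u_1,v_1\rangle^2\to c^2=\frac{1-\gamma/(\ell-1)^2}{1+\gamma/(\ell-1)} .\tag{1.1}$$
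Below the transition the cosine tends to zero [2, 19].

2. *The overlap formula.* Let the spectral distribution of $\Sigma$ converge. Ledoit and Péché [17] found the limit of $p\langle u_j,v_i\rangle^2$ after averaging over many $i$ and $j$.

Among estimators with eigenvectors $v_i$, Frobenius loss is minimized by the eigenvalues $v_i'\Sigma v_i$. The first formula evaluates this number as $\ell c^2+1-c^2$, the optimal shrinker of [9]. The second evaluates it on average and underlies nonlinear shrinkage.

### 1.2 Which Covariance Matrices Do the Formulas Describe?

Donoho and Feldman [8] point out that a dataset does not come with an asymptotic framework. They show that the spiked-model shrinkers, evaluated at $p/n$, remain optimal as $\gamma\to0$ and as $\gamma\to\infty$.

Their objection applies equally to assumptions on $\Sigma$. A single covariance matrix has no limiting spectral distribution, and no canonical division into spikes and bulk. We therefore ask whether the formulas hold for one given triple $(n,p,\Sigma)$.

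The closest earlier result is due to Lin and Pan [18], who prove the overlap formula for individual eigenvectors. They assume that $p\asymp n$, that $\|\Sigma\|$ is bounded, and that the edges and bulk are regular in the sense of Knowles and Yin [15]. These conditions exclude spikes, cusps and small gaps. Their error is $n^{-1/2+\epsilon}$ in the bulk and $n^{-1/6+\epsilon}$ at the edges. Their Remark 2.4 leaves open whether $n^{-1/2}$ holds at the edges.

Sharp results for spikes likewise assume a flat or regular bulk [6, 7, 20]. Perturbation bounds [14, 16] allow general $\Sigma$ but do not reach the phase transition. Bandeira et al. [3] obtain nonasymptotic phase transitions for outliers in very general Gaussian models, by comparison with a free model.

### 1.3 Our Contributions

1. We bound the joint density of an eigenvalue and its eigenvector by an explicit function, for all $n$, $p$ and $\Sigma$ (Theorem 3.1).
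2. We prove the shrinkage and overlap formulas for individual eigenvectors, with constants independent of $\Sigma$ and $\gamma$ (Theorem 4.3). One statement covers spikes, bulk, soft edges and cusps.
3. We prove the BBP transition and the cosine formula in an arbitrary spectrum (Theorem 5.2). The spike may be elevated, depressed, or interior.
4. We obtain the rate $\sqrt{\log n/n}$ at regular edges (Theorem 6.1).

The proofs of these four theorems use no local law. We begin with a change of variables of Kac–Rice type, as in [12], which has been used to study non-Hermitian eigenvectors in [10]. It expresses the density through an expected absolute determinant, a connection familiar from [13]. Such determinants are evaluated to exponential order in [4], and [5] gives joint large deviations of an eigenvalue and its eigenvector in rank-one models.

Two further ingredients are needed here. One is a determinant bound that loses only a polynomial factor, uniformly in $\Sigma$. The other is an identity, modeled on the Cauchy–Schwarz proof of Pinsker's inequality, which takes the place of stability of the Marchenko–Pastur equation.

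Throughout, we take $\Sigma$ diagonal and write $nS=\Sigma^{1/2}ZZ'\Sigma^{1/2}$, where $Z$ is a $p\times n$ standard Gaussian matrix. The norm $\|\cdot\|_a$ is the $\ell^a$ norm of a vector or the Schatten norm of a matrix, and $\|\cdot\|$ is the operator norm. The $\mathcal N(0,B)$ density is $\varphi_B$. We write $x\lesssim y$ for $x\le Cy$. Constants are absolute unless stated otherwise.

## 2 The Eigenvalue Map at Finite $n$ and $p$

For complex $\zeta\notin\{\ell_1,\dots,\ell_p\}$, put
$$\beta_j=\frac{\ell_j}{\zeta-\ell_j},\qquad z(\zeta)=\zeta\Big(1+\frac1n\sum_j\beta_j\Big),\qquad \kappa=1-\frac1n\sum_j|\beta_j|^2 .$$
When $\Sigma=I$, the function $z$ is the eigenvalue map in (1.1).

**Lemma 2.1.** *For each $\lambda>0$ there is exactly one $\zeta=\zeta(\lambda)$ with $z(\zeta)=\lambda$, $\operatorname{Im}\zeta\ge0$ and $\kappa\ge0$. It is nonzero and continuous in $\lambda$. If it is not real, then $\kappa=0$. If it is real, then $\kappa=z'(\zeta)$.*

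*Proof.* Direct calculation gives
$$z(\zeta)-z(\tilde\zeta)=(\zeta-\tilde\zeta)\Big(1-\frac1n\sum_j\beta_j\tilde\beta_j\Big).$$
In particular $\operatorname{Im}z(\zeta)=\kappa\operatorname{Im}\zeta$, and the last two claims follow. Two distinct solutions with $\kappa,\tilde\kappa\ge0$ must have $\sum\beta_j\tilde\beta_j=n$. By Cauchy–Schwarz they are complex conjugates, which gives uniqueness.

By Silverstein and Choi [21], the Marchenko–Pastur equation $z(-1/\underline m(w))=w$ has a solution $\underline m:\mathbb C^+\to\mathbb C^+$ that extends continuously to $\mathbb R\setminus\{0\}$. Put $\zeta=-1/\underline m(w)$. For $w\in\mathbb C^+$ we have $\kappa>0$, so $\zeta$ stays away from each $\ell_j$. It also stays bounded as $w\to\lambda$, because $w=\zeta+\frac1n\sum\ell_j(1+\beta_j)$. Its limit is the required solution, and is nonzero because $z(0)=0$. ∎

**Definition 2.2.** With $\zeta=\zeta(\lambda)$, the *shrinker* and the *overlap profile* are
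$$\eta(\lambda)=\frac{|\zeta|^2}{\lambda},\qquad P_j(\lambda)=\frac{\eta(\lambda)\,\ell_j}{n|\zeta-\ell_j|^2},\qquad P(\lambda)=\operatorname{diag}(P_j(\lambda)).$$

These are the formulas of [17], evaluated at the actual spectrum of $\Sigma$, spikes included. We use them at every $\lambda>0$, whether or not it lies in the Marchenko–Pastur support.

Set $A=n\lambda/\zeta=n+\sum_j\beta_j$. The definitions give
$$\beta_j+|\beta_j|^2=AP_j,\qquad |\beta_j|^2=\frac{n\ell_jP_j}{\eta},\qquad |1+\beta_j|^2=\frac{n\lambda P_j}{\ell_j}.\tag{2.1}$$
Consequently,
$$|A|P_j=|\beta_j||1+\beta_j|,\qquad A\Big(1-\sum_jP_j\Big)=n\kappa,\qquad \frac1{P_j}=\frac{n\lambda}{\ell_j}-2\operatorname{Re}A+\frac{n\ell_j}{\eta}.\tag{2.2}$$

## 3 The Joint Law of an Eigenvalue and Its Eigenvector

### 3.1 The Density Bound

Let $\rho(\lambda,v)$ be the mean density of the eigenpairs $(\lambda_i,\pm v_i)$, $i\le m$, each sign having weight $1/2$. The reference measure is $d\lambda$ times surface measure on $\mathbb S^{p-1}$. Put $\psi(x)=x-\log(1+x)$.

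**Theorem 3.1.** *For all $n$, $p$ and $\Sigma\succ0$, all $\lambda>0$, and all unit vectors $v$,*
$$\lambda\,\rho(\lambda,v)\le N^C\Big(\frac{v'\Sigma v}{\lambda}\Big)^{1/2}\varphi_{P(\lambda)}(v)\,\exp\Big\{\frac n2\,\psi\Big(\frac{v'\Sigma v}{\eta(\lambda)}-1\Big)\Big\}.$$

The proof is in Appendix A. The factor $\varphi_{P(\lambda)}$ is the density of a Gaussian vector with the predicted variances. The last factor can be exponentially large, and we now show that the Gaussian factor compensates for it.

### 3.2 The Cost of a Variance Profile

Fix $\lambda$. For a probability vector $\pi$ with positive entries, define
$$b_j=\frac{\pi_j}{P_j}-1,\qquad \Delta=\frac{\sum_j\pi_j\ell_j}{\eta}-1,\qquad F_\lambda(\pi)=\sum_j\psi(b_j)-n\psi(\Delta).$$
Multiplying the first two identities in (2.1) by $1+b_j$ and summing gives
$$\sum_j|\beta_j|^2(1+b_j)=n(1+\Delta),\qquad \sum_j\beta_jb_j=-n\Delta.\tag{3.1}$$

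**Lemma 3.2.** *The cost $F_\lambda(\pi)$ is nonnegative. More precisely,*
$$(1+|\Delta|)^2F_\lambda(\pi)\gtrsim n\kappa\Delta^2+\sum_j\frac{|b_j+\beta_j\Delta|^2+\Delta^2b_j^2|1+\beta_j|^2}{1+|b_j|}.\tag{3.2}$$

*Proof.* Fix $s\in(0,1)$ and let $h=\Delta/(1+s\Delta)$. By (3.1),
$$\sum_j|\beta_j|^2(1+sb_j)=n(1+s\Delta)-(1-s)n\kappa.$$
Expanding the square and using (3.1) again,
$$\sum_j\frac{|b_j+h\beta_j(1+sb_j)|^2}{1+sb_j}=\sum_j\frac{b_j^2}{1+sb_j}-\frac{n\Delta^2}{1+s\Delta}-(1-s)n\kappa h^2 .$$
Since $\psi(x)=\int_0^1sx^2(1+sx)^{-1}ds$, we obtain the identity
$$F_\lambda(\pi)=\int_0^1\frac{s}{(1+s\Delta)^2}\Big[(1-s)n\kappa\Delta^2+\sum_j\frac{|b_j+\beta_j\Delta+s\Delta b_j(1+\beta_j)|^2}{1+sb_j}\Big]ds.\tag{3.3}$$
Now use $1+sx\le1+|x|$ and $\int_0^1s|x+sy|^2ds\gtrsim|x|^2+|y|^2$. ∎

### 3.3 Every Eigenvector Has a Profile of Small Cost

For a symmetric matrix $D$, write $D_\pi=\operatorname{diag}(\pi)^{1/2}D\operatorname{diag}(\pi)^{1/2}$.

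**Lemma 3.3.** *Let $D$ be deterministic and $t\ge\log N$. With probability at least $1-Ce^{-t}$, for every $i\le m$ there is a probability vector $\pi$ such that*
$$F_{\lambda_i}(\pi)+n\psi\Big(\frac{\sum_j\pi_j\ell_j}{v_i'\Sigma v_i}-1\Big)\lesssim t,\tag{3.4}$$
$$|v_i'Dv_i-\operatorname{tr}D_\pi|\lesssim\sqrt t\,\|D_\pi\|_2+t\|D_\pi\|.\tag{3.5}$$

*Proof. Step 1: crude bounds.* Let $s_0$ be the least singular value of the first $m$ rows of $Z$. By [11], $\mathbf P(s_0\le x)\lesssim x\sqrt m$. So with probability $1-Ce^{-t}$, we have $s_0\ge e^{-2t}$ and $\|Z\|\le e^{2t}$. The min–max principle gives $\ell_is_0^2\le n\lambda_i\le\ell_i\|Z\|^2$.

Let $\xi=\Sigma^{1/2}v_i$, so that $|Z'\xi|^2=n\lambda_i$. Splitting $\xi$ after its $i$th coordinate, we find
$$|\xi|\ge\frac{\sqrt{n\lambda_i}}{\|Z\|},\qquad|\xi_{>i}|\le\sqrt{\ell_i},\qquad s_0|\xi_{\le i}|\le\sqrt{n\lambda_i}+\|Z\|\sqrt{\ell_i}.$$
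Thus, on this event,
$$|\log(\lambda_i/\ell_i)|+|\log(v_i'\Sigma v_i/\lambda_i)|\lesssim t,\qquad i\le m.\tag{3.6}$$
We need only count eigenpairs in this region. There, $\lambda$ ranges over a set of $d\lambda/\lambda$-measure $O(mt)$.

*Step 2: slicing.* Divide the range of $\log(v'\Sigma v/\lambda)$ into $O(nt)$ intervals of length $1/n$. Fix $\lambda$ and one such slice. Write $\Delta_v=v'\Sigma v/\eta-1$, and let $\Delta_0$ be its value at the left endpoint of the slice. If $T$ is the tangent line to $\psi$ at $\Delta_0$, then
$$\psi(x)-T(x)=\psi\Big(\frac{1+x}{1+\Delta_0}-1\Big).$$
In particular, $n\psi(\Delta_v)\le nT(\Delta_v)+C$ on the slice.

The function $\varphi_P(v)e^{nT(\Delta_v)/2}$ is proportional to $\exp(-\frac12\sum h_jv_j^2)$ for some real $h_j$. Choose $\mu>-\min h_j$ so that the numbers $\pi_j=1/(h_j+\mu)$ sum to one. On the sphere we then have
$$\varphi_P(v)\,e^{nT(\Delta_v)/2}=e^{-G/2}\varphi_{\operatorname{diag}\pi}(v)$$
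for a constant $G$. Evaluating at $v_j=\sqrt{\pi_j}$ identifies it:
$$G=\sum_j\psi(b_j)-nT(\Delta)=F_\lambda(\pi)+n\psi\Big(\frac{1+\Delta}{1+\Delta_0}-1\Big)\ge0 .$$
By Theorem 3.1, $\lambda\rho(\lambda,v)\le e^{Ct-G/2}\varphi_{\operatorname{diag}\pi}(v)$ on the slice.

*Step 3: counting.* Let $g\sim\mathcal N(0,\operatorname{diag}\pi)$. Its density decreases along rays. Hence for $E\subset\mathbb S^{p-1}$,
$$\int_E\varphi_{\operatorname{diag}\pi}(v)\,dv\lesssim p\;\mathbf P\big(g/|g|\in E,\ 1-\tfrac1{2p}\le|g|\le1\big).$$
For such $g$ and $v=g/|g|$,
$$|v'Dv-\operatorname{tr}D_\pi|\le4|g'Dg-\operatorname{tr}D_\pi|+C\|D_\pi\|.$$

Call an eigenpair bad if its slice has $G>C_1t$, or if (3.5) fails with constant $C_1$. By Bernstein's inequality for Gaussian quadratic forms, the expected number of bad eigenpairs in the region (3.6) is at most $Cpmnt^2e^{Ct-cC_1t}$. This is below $e^{-t}$ when $C_1$ is large. Finally, replacing $\Delta_0$ by $\Delta_v$ turns $G\le C_1t$ into (3.4). ∎

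## 4 Optimal Shrinkage for Arbitrary Covariance

In Sections 4 and 5 we fix $\delta\in(0,1)$, and constants may depend on $\delta$. We put
$$k=\min(p,\lfloor(1-\delta)n\rfloor),$$
and assume that $\log N\le t\le c\,m$ for a sufficiently small $c$. In particular, $m$ and $t$ are large.

### 4.1 Profiles of Small Cost

Define
$$n_*(\lambda)=n\kappa+\sum_j|\beta_j|^2\min(1,|1+\beta_j|^2).$$
This is much smaller than $n$ at the hard edge of a square data matrix. The next lemma shows that the leading $k$ eigenvalues avoid this degeneracy.

**Lemma 4.1.** *For a large constant $M$, we have $n_*(\lambda)\gtrsim n$ whenever at most $k$ of the $\ell_j$ exceed $M|\zeta(\lambda)|$. With probability at least $1-Ce^{-t}$, this condition holds at $\lambda_1,\dots,\lambda_k$.*

*Proof.* If $\ell_j\le M|\zeta|$, then $|1+\beta_j|\ge1/(M+1)$. Otherwise $|\beta_j|\le M/(M-1)$. Under the stated condition, therefore,
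$$n_*\ge\frac{n-kM^2/(M-1)^2}{(M+1)^2}\gtrsim n.$$

Suppose the condition fails at $\lambda$, and let $J=\{j:\ell_j\le|\zeta|\}$. For $j\notin J$ we have $|\beta_j|\ge\frac12$, so $\sum_{j\notin J}|\beta_j|\le2n$. For $j\in J$ we have $\ell_j\le2|\zeta||\beta_j|$ and $\zeta\beta_j=\ell_j+\ell_j\beta_j$. It follows that
$$\sum_J\ell_j^2\le4n|\zeta|^2,\qquad n\lambda\le\sum_J\ell_j+5n|\zeta|.$$

Let $z_j'$ be the rows of $Z$. The following standard Gaussian estimates hold outside an event of probability $Cpe^{-cn}\le Ce^{-t}$. The first $k$ rows have least singular value at least $\delta\sqrt n/4$. Also, by Bernstein's inequality and a net, every set $J$ of the form $\{j_0,\dots,p\}$ satisfies
$$\Big\|\sum_J\ell_j(z_jz_j'-I)\Big\|\lesssim\Big(n\sum_J\ell_j^2\Big)^{1/2}+n\max_J\ell_j .$$
Weyl's inequality for $Z'\Sigma Z$ now gives
$$n\lambda_k\ge\tfrac1{16}\delta^2Mn|\zeta|+\sum_J\ell_j-Cn|\zeta|.$$
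For large $M$ this exceeds $n\lambda$, so $\lambda<\lambda_k$. ∎

**Lemma 4.2.** *Suppose $n_*(\lambda)\gtrsim n$ and $F_\lambda(\pi)\lesssim t$. Put $q_j=|\beta_j|^2/n$. Then*
$$\sum_j\min(b_j^4,|b_j|)\lesssim t,\qquad|\Delta|\lesssim\frac{(tm)^{1/4}}{\sqrt n},\tag{4.1}$$
$$\kappa\lesssim(t/n)^{1/4}+t^{1/4}\|q\|_{4/3}+t\|q\|_\infty,\qquad|A|\gtrsim n.\tag{4.2}$$

*Proof.* Let $d=\min(1,|\Delta|)$, and let $E_j$ be the $j$th summand in (3.2) divided by $(1+|\Delta|)^2$. If $|b_j|\le\min(1,|\beta_j\Delta|/2)$, the first part of the summand gives $E_j\gtrsim d^2|\beta_j|^2$. Otherwise the second part gives $E_j\gtrsim d^4\min(1,|\beta_j|^2)|1+\beta_j|^2$. In either case,
$$E_j\gtrsim d^4|\beta_j|^2\min(1,|1+\beta_j|^2).$$
Thus $n_*d^4\lesssim t$, and $|\Delta|\le C(t/n)^{1/4}\le1$.

If $|b_j|\ge2|\Delta|$, the identity
$$b_j(b_j-\Delta)=b_j(b_j+\beta_j\Delta)-\Delta b_j(1+\beta_j)$$
shows that $\min(b_j^4,|b_j|)\lesssim E_j$. If $|b_j|<2|\Delta|$, then $b_j^4\le4\Delta^2b_j^2\lesssim E_j+\Delta^4|\beta_j|^2$. Summing proves the first bound in (4.1).

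By (3.1) and Cauchy–Schwarz,
$$n\Delta^2\le3\sum_j\frac{b_j^2}{2+b_j}\lesssim\sqrt{pt}+t .$$
Together with $|\Delta|\lesssim(t/n)^{1/4}$, this proves the second bound.

Again by (3.1), $\kappa=\sum q_jb_j-\Delta$. Hölder's inequality gives the bound on $\kappa$.

Finally, $|\beta||1+\beta|\ge\frac12|\beta|^2\min(1,|1+\beta|^2)$ for all complex $\beta$. Unless $\zeta$ is real and negative, (2.2) gives $|A|=\sum|\beta_j||1+\beta_j|+n\kappa\ge n_*/2$. If $\zeta<0$, it gives $|A|\ge n_*/2-2n\kappa$. In that case all $q_j\le1/n$, so $\|q\|_{4/3}\le n^{-1/4}$ and $\kappa\lesssim(t/n)^{1/4}$ is small. ∎

### 4.2 The Shrinkage and Overlap Formulas

**Theorem 4.3.** *Let $\Sigma\succ0$ be arbitrary and $D$ a deterministic symmetric matrix. With probability at least $1-Ce^{-t}$, for every $i\le k$,*
$$\Big|\frac{v_i'\Sigma v_i}{\eta(\lambda_i)}-1\Big|\lesssim\sqrt{\min(\gamma,1)}\;\Big(\frac tm\Big)^{1/4},\tag{4.3}$$
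*and, with $B=P(\lambda_i)^{1/2}DP(\lambda_i)^{1/2}$,*
$$\big|v_i'Dv_i-\operatorname{tr}(P(\lambda_i)D)\big|\lesssim t^{1/4}\|B\|_{4/3}+t^2\|B\|.\tag{4.4}$$

*Proof.* Take $\pi$ from Lemma 3.3. By Lemma 4.1, Lemma 4.2 applies to it. By (3.4), $v_i'\Sigma v_i$ and $\sum\pi_j\ell_j$ agree to relative error $O(\sqrt{t/n})$. So (4.3) follows from (4.1).

Separate the indices with $|b_j|\le1$ from the others. By (4.1) and Hölder's inequality,
$$|\operatorname{tr}D_\pi-\operatorname{tr}B|=\Big|\sum_jb_jB_{jj}\Big|\lesssim t^{1/4}\|B\|_{4/3}+t\|B\|.$$
Also $\|D_\pi\|\lesssim t\|B\|$, and
$$\|D_\pi\|_2^2\le\sum_j(1+b_j)^2(B^2)_{jj}\lesssim\|B\|_2^2+t^2\|B\|^2.$$
Insert these bounds in (3.5), and use $\sqrt t\,\|B\|_2\le(t^{1/4}\|B\|_{4/3})^{2/3}(t\|B\|)^{1/3}$. ∎

Three consequences follow directly.

- *Shrinkage.* If $p\le(1-\delta)n$, then $\sum\eta(\lambda_i)v_iv_i'$ and the oracle $\sum(v_i'\Sigma v_i)v_iv_i'$ agree in the positive semidefinite order, up to the relative error in (4.3). The condition number plays no role. As $\gamma\to0$ with $\log n=o(p)$, this error is negligible on the critical scale $\sqrt\gamma$ of [8].
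- *Delocalization.* For any fixed vector $a$, we have $\langle a,v_i\rangle^2\lesssim t^2\,a'P(\lambda_i)a$.
- *Overlaps.* If $\|D\|\le1$ and the profile has entries $O(1/p)$, the error in (4.4) is $O((t/p)^{1/4}+t^2/p)$.

## 5 The Phase Transition for Arbitrary Covariance

### 5.1 Exact Separation

We first count the empirical eigenvalues above a gap. The homotopy argument follows an idea of Bai and Silverstein [1].

**Lemma 5.1.** *Let $\zeta>0$, and suppose exactly $r\le k$ of the $\ell_j$ exceed $\zeta$. Suppose that, at $\zeta$,*
$$\kappa\ge C_1t\,(n^{-1/4}+\|q\|_{4/3})$$
*for a large constant $C_1$. Then, with probability at least $1-Ce^{-t}$, exactly $r$ of the $\lambda_i$ exceed $z(\zeta)$, and none equals it.*

*Proof.* For $s\ge0$, multiply the $\ell_j$ above $\zeta$ by $e^s$ and the others by $e^{-s}$, keeping $Z$ and $\zeta$ fixed. Each $|\beta_j|$ decreases, so the hypothesis persists.

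Let $z_s$ be the resulting eigenvalue map. Only $r$ of the $\beta_j$ are negative, so Cauchy–Schwarz gives $\delta/2\le z_s(\zeta)/\zeta\le2\sqrt N$. As functions of $s$, $\log z_s(\zeta)$ is $CN$-Lipschitz and each $\log\lambda_i$ is $1$-Lipschitz.

Changing $\zeta$ by a factor in $[1-N^{-3},1+N^{-3}]$ changes each $\beta_j$ by a factor $1+O(N^{-2})$. Throughout this range the hypothesis holds with $C_1/4$, and $n_*\gtrsim n$ by Lemma 4.1. Since $z_s'=\kappa\ge n^{-1/4}$, the image of the range contains the interval $z_s(\zeta)[1-N^{-5},1+N^{-5}]$. By Lemma 3.3 at level $9t$ and (4.2), this interval contains no eigenvalue, with probability $1-Ce^{-9t}$.

Take a union bound over a grid of spacing $N^{-7}$ in $0\le s\le C_2t$. With probability $1-Ce^{-t}$, no eigenvalue meets $z_s(\zeta)$ along the path. At $s=C_2t$ with $C_2$ large, (3.6) shows that exactly $r$ eigenvalues lie above it. ∎

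### 5.2 The Cosine Formula

Fix $r\le k$ such that $\ell_r$ is simple. Define
$$a_j=\frac{\ell_j}{\sqrt n\,(\ell_r-\ell_j)}\quad(j\ne r),\qquad \kappa_r=1-\|a\|_2^2,\qquad \mu_r=1+\frac1{\sqrt n}\sum_ja_j .$$
Put $c_r^2=\kappa_r/\mu_r$ if $\kappa_r>0$, and $c_r^2=0$ otherwise. When $\kappa_r>0$, we have $\mu_r\ge\max(\kappa_r,\delta/2)$.

**Theorem 5.2.** *Let $\varepsilon=t^4\big(n^{-1/4}+\|a\|_{8/3}^2\big)$. With probability at least $1-Ce^{-t}$,*
$$\max_{i\le k}\big|\langle u_r,v_i\rangle^2-\mathbf 1_{\{i=r\}}\,c_r^2\big|\lesssim\varepsilon .$$
*If $\kappa_r\ge C\varepsilon$, then also $|\lambda_r/(\ell_r\mu_r)-1|\lesssim t/\sqrt{n\varepsilon}$.*

Thus the transition occurs at $\|a\|_2=1$, whatever the rest of the spectrum. The error is of Lyapunov type: it is small when $\|a\|_2^2$ is a bounded sum of many small terms.

*Proof.* Scale so that $\ell_r=1$. We may assume that $\varepsilon$ is small. Let $R=\sqrt{n\varepsilon}/t$, so that $1/\varepsilon\le R\le\sqrt n$. Let $\mathcal D$ be the disc $|\zeta-1|\le1/R$. We work on the events of Theorem 4.3 for $D=u_ru_r'$ and $D=I-u_ru_r'$, on which (4.2) also holds at $\lambda_1,\dots,\lambda_k$.

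*Outside the disc.* If $\zeta(\lambda_i)\notin\mathcal D$, then $|\beta_r|<R$. By (2.2) and (4.2), $P_r\lesssim R^2/n$. So (4.4) gives $\langle u_r,v_i\rangle^2\lesssim\varepsilon$.

*Inside the disc.* For $\zeta\in\mathcal D$ and $j\ne r$, write $\zeta-\ell_j=(1-\ell_j)(1+e_j)$. Then
$$\beta_j=\frac{\sqrt n\,a_j}{1+e_j},\qquad|e_j|\le\frac{1+\sqrt n|a_j|}{R}\le\frac12,\qquad\sum_ja_j^2|e_j|\le\frac{\|a\|_2^2}R+\varepsilon.\tag{5.1}$$
Here we used $\|a\|_\infty\le\|a\|_3\le\|a\|_{8/3}\le\sqrt\varepsilon/t^2$.

Suppose $\zeta(\lambda_i)\in\mathcal D$. Since $\kappa\ge0$, we have $\|a\|_2\le3/2$ and $|\beta_r|\le\sqrt n$. Put $\nu=1+\|a\|_1/\sqrt n$. Fewer than $n$ of the $a_j$ are negative, so $\nu\le\mu_r+3$. By (5.1),
$$\lambda_i=z(\zeta)=\mu_r+O(\nu/R).$$
Since $|A|\gtrsim n$, we have $\lambda_i\gtrsim1$. It follows that
$$\nu\lesssim\mu_r,\qquad\lambda_i=\mu_r(1+O(1/R)).\tag{5.2}$$

Definition 2.2 now gives, for $j\ne r$,
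$$P_j=\frac{a_j^2+a_j/\sqrt n}{\mu_r}\big(1+O(|e_j|+1/R)\big).$$
By (5.1) and (5.2), these numbers sum to $1-\kappa_r/\mu_r+O(\varepsilon)$. Since $\|a\|_{4/3}^2\le\|a\|_1\|a\|_2$, their $\ell^{4/3}$ norm is $O(\|a\|_{8/3}^2+n^{-1/4})$. Applying (4.4) with $D=I-u_ru_r'$ yields
$$\langle u_r,v_i\rangle^2=\kappa_r/\mu_r+O(\varepsilon).$$
This proves the theorem when $\kappa_r<C\varepsilon$.

*Identifying the index.* Suppose $\kappa_r\ge C\varepsilon$, with $C$ large. On the boundary of $\mathcal D$, (5.1) gives $\kappa\ge\kappa_r/2$ and $\|q\|_{4/3}\lesssim\varepsilon/t^2$. Lemma 5.1 therefore applies at $\zeta_\pm=1\pm1/R$. It shows that $\lambda_r$ is the only eigenvalue in $[z(\zeta_-),z(\zeta_+)]$.

By Lemma 2.1, the continuous curve $\zeta(\lambda)$ meets the boundary of $\mathcal D$ only at the real points $\zeta_\pm$. It enters at $\zeta_-$ and leaves at $\zeta_+$, because $z'(\zeta_\pm)>0$. Hence $\zeta(\lambda_i)\in\mathcal D$ exactly when $i=r$. Both claims follow. ∎

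For a single spike $\ell$ over the identity, $\ell\mu_1$ and $c_1^2$ are the expressions in (1.1), with $\gamma$ replaced by $(p-1)/n$ and $c^2$ set to zero below the transition. The error is $\varepsilon\lesssim t^4m^{-1/4}$, uniformly over $\ell\ge1+\sqrt\gamma/2$. The scalings $\ell=1+\theta\sqrt\gamma$ as $\gamma\to0$ and $\ell=1+\theta\gamma$ as $\gamma\to\infty$ give $(1-\theta^{-2})_+$ and $\theta/(1+\theta)$. These are the two disproportional formulas of [8].

## 6 The Optimal Rate at Regular Edges

Where $\kappa=0$, define
$$\chi=\frac1n\sum_j|\beta_j|^2(1+\beta_j)=\frac\zeta n\sum_j\frac{|\beta_j|^2}{\zeta-\ell_j}.$$
At a spectral edge, $\chi=\zeta z''(\zeta)/2$. When $\chi$ is bounded away from zero, the cost $F$ grows quadratically.

**Theorem 6.1.** *Let $\lambda_*>0$ have $\kappa=0$. Suppose that $\gamma$, $\lambda_*$, $|\zeta|$, $|\chi|$ and all $|\zeta-\ell_j|$ lie in $[1/M,M]$, where $\zeta=\zeta(\lambda_*)$. Let $D$ be deterministic and symmetric, and let $\log N\le t\le n^{1/3}$. With probability at least $1-Ce^{-t}$, every $i\le m$ with $|\lambda_i-\lambda_*|\le n^{-1/2}$ satisfies*
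$$|v_i'Dv_i-\operatorname{tr}(P(\lambda_*)D)|\le C_M\|D\|\sqrt{t/n}.$$

*Proof.* Constants here depend on $M$, and we may assume $n$ is large. Take $\pi$ from Lemma 3.3, but compute $P$, $\beta$, $b$ and $\Delta$ at $\lambda_*$. Then $P$ is a probability vector, and $nP_j$, $|\beta_j|$ and $|\Delta|$ are bounded.

By (2.2),
$$F_\lambda(\pi)=n\lambda\sum_j\frac{\pi_j}{\ell_j}+n\log\sum_j\pi_j\ell_j-\sum_j\log\pi_j+c(\lambda),$$
where $c(\lambda)$ does not depend on $\pi$. Since $F_{\lambda_*}(P)=0\le F_{\lambda_i}(P)$,
$$F_{\lambda_*}(\pi)\le F_{\lambda_i}(\pi)+n|\lambda_i-\lambda_*|\,\Big|\sum_j\frac{P_jb_j}{\ell_j}\Big|\lesssim t+\frac{\|b\|_1}{\sqrt n}.\tag{6.1}$$
The last step uses the third identity in (2.1).

By (3.1), $n\chi\Delta=\sum|\beta_j|^2(b_j+\beta_j\Delta)$ and $\sum|\beta_j|^4(1+|b_j|)\lesssim n$. Cauchy–Schwarz and (3.2) give $n\Delta^2\lesssim F_{\lambda_*}(\pi)$. A second use of (3.2) gives
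$$Q:=\sum_j\frac{b_j^2}{1+|b_j|}\lesssim F_{\lambda_*}(\pi).$$

Since $\|b\|_1\le\sqrt{pQ}+Q$, (6.1) implies $Q\lesssim t$. Consequently
$$\sum_j|\pi_j-P_j|\lesssim\sqrt{t/n},\qquad\|\pi\|_2\lesssim n^{-1/2},\qquad\|\pi\|_\infty\lesssim t/n.$$
Now apply (3.5). ∎

Under the assumptions of Lin and Pan, these hypotheses hold throughout the nonzero Marchenko–Pastur support. In the bulk, $|\chi|$ and $|\zeta-\ell_j|$ are at least a constant multiple of $\operatorname{Im}\zeta\gtrsim1$. Near a regular edge, $|\zeta|$, $|\zeta-\ell_j|$ and $|z''(\zeta)|$ are of order one [15, Appendix A].

Moreover, with overwhelming probability each $\lambda_i$ lies within $n^{-2/3+\epsilon}$ of its classical location [18, Proposition 4.3]. Taking that location for $\lambda_*$ gives the rate $\sqrt{\log n/n}$ for all $i\le m$, edges included. The order $n^{-1/2}$ cannot be improved, as the uniformly distributed eigenvectors at $\Sigma=I$ show.

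## 7 Conclusion

For Gaussian data, the cosine, overlap and shrinkage formulas follow from one finite-sample density bound. They hold for individual eigenvectors without a spiked model, a limiting spectrum, a bounded condition number, or proportional growth.

Several limitations remain.

- The proof uses Gaussianity and treats one eigenvector at a time. By contrast, [18] allows non-Gaussian entries and also bounds $v_i'Dv_{i'}$ for $i\ne i'$.
- Sections 4 and 5 require $\log N\le cm$, and they omit the indices $i>(1-\delta)n$.
- The shrinker $\eta$ depends on the spectrum of $\Sigma$, which in practice must be estimated.
- We do not prove that the universal exponent $1/4$ is optimal. At a cusp, where $\zeta$ is real and $\kappa=\chi=0$, the choice $b_j=-\beta_j\Delta$ makes (3.3) vanish to fourth order in $\Delta$. This suggests that it is. For spikes over a flat bulk, better exponents are known [6].

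## Appendix A: Proof of Theorem 3.1

### A.1 Low-Rank Changes of a Determinant

If $f$ is a polynomial of degree at most four in at most $N$ variables, and $g$ is a standard Gaussian vector, then
$$|f(x)|\le N^C(1+|x|)^4\,\mathbf E|f(g)|\qquad\text{for all }x.\tag{A.1}$$
Indeed, the Hermite expansion of $f$ has at most $(N+1)^4$ terms. Cauchy–Schwarz gives (A.1) with the $L^2$ norm on the right. Hypercontractivity bounds that norm by a constant times the $L^1$ norm.

Fix $\lambda$, and put
$$L=|\zeta|\Sigma^{-1},\qquad H=\begin{bmatrix}L&-Z\\-Z'&|A|I_n\end{bmatrix}.$$
Since $|\zeta|/\ell_j=|1+\beta_j|/|\beta_j|$, the Schur complement formula gives
$$\det(n\lambda I-Z'\Sigma Z)=|\zeta|^n\prod_j\frac{|\beta_j|}{|1+\beta_j|}\cdot\det H.\tag{A.2}$$

For $\xi\in\mathbb R^p$ and $\theta\in\mathbb S^{n-1}$, let
$$V(\xi,\theta)=\{a\theta'+\xi b':a\in\mathbb R^p,\ b\in\mathbb R^n\}.$$
Adding an element of $V$ to $Z$ changes $H$ by a matrix of rank at most four. So on each coset of $V$, $\det H$ is a polynomial of degree at most four in at most $N$ variables.

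### A.2 The Expected Absolute Determinant

Let $\omega_n$ be the surface measure of $\mathbb S^{n-1}$.

**Lemma A.1.** *For every $\lambda>0$,*
$$\mathbf E|\det(n\lambda I-Z'\Sigma Z)|\le N^C\,\frac{(2\pi n|\zeta|^2)^{n/2}\,e^{\operatorname{Re}A-n/2}}{\omega_n\prod_j|1+\beta_j|}.$$

*Proof.* Let $\phi$ be the joint density of independent vectors $g_1\sim\mathcal N(0,I_p/N)$ and $g_2\sim\mathcal N(0,(n\kappa+1)I_n)$. Since $H$ is almost surely invertible,
$$1=\int_{\mathbb R^N}\mathbf E\big[|\det H|\,\phi(Hx)\big]\,dx.\tag{A.3}$$
We bound the right side from below.

*Step 1: the region of integration.* Write $x=\varrho(\xi,\theta)$, with $\theta\in\mathbb S^{n-1}$ and $\xi_j=|\beta_j|y_j$. Then
$$dx=\varrho^{N-1}\prod_j|\beta_j|\,dy\,d\theta\,d\varrho.$$
By (2.2), $U:=\xi'L\xi=|A|\sum P_jy_j^2$. For standard Gaussian $y$, its mean $\bar U$ satisfies $\bar U\le2N$ and $\big||A|-\bar U\big|=n\kappa$. We restrict the integral to
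$$1\le\varrho\le1+1/N,\qquad|U-\bar U|\le1,\qquad|y|\le CN^2 .$$

These $y$ have Gaussian measure at least $c/N$. To see this, note that $U-\bar U$ has kurtosis at most $15$, so it takes each sign with probability at least $1/60$. The function $\sqrt U$ is $\sqrt{2N}$-Lipschitz in $y$. Gaussian isoperimetry, applied to $\{U\le\bar U\}$, gives $\mathbf P(\bar U<U\le\bar U+1)\ge c/N$. The restriction on $|y|$ removes a negligible part of this set.

*Step 2: removing the determinant.* Fix $x$ in this region. The weight $\phi(Hx)$ depends only on the orthogonal projection of $Z$ onto $V(\xi,\theta)$. Under the law of $Z$ reweighted by $\phi(Hx)$, this projection remains Gaussian and independent of its complement, whose law is unchanged.

The quantities $|\xi|$, $|L\xi|$ and $|A|$ are at most $N^C$, because $|\beta_j|\le\sqrt n$ and $(L\xi)_j=|1+\beta_j|y_j$. Hence the reweighted projection has mean of norm at most $N^C$, and covariance between $N^{-C}I$ and $I$.

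On each coset, apply (A.1) in coordinates that standardize the reweighted law. Then average the point of evaluation under the original law. This gives
$$\mathbf E\big[|\det H|\,\phi(Hx)\big]\ge N^{-C}\,\mathbf E|\det H|\cdot\mathbf E\,\phi(Hx).\tag{A.4}$$

*Step 3: a Gaussian density.* The number $\mathbf E\,\phi(Hx)$ is the density of $(\varrho Z\theta+g_1,\ \varrho Z'\xi+g_2)$ at the point $\varrho(L\xi,|A|\theta)$. By Hadamard's inequality, the determinant of its covariance is at most
$$(\varrho^2+1/N)^p(\varrho^2|\xi|^2+n\kappa+1)^n\lesssim n^n\exp(|\xi|^2+n\kappa-n).$$

The quadratic form in the exponent of the density is the minimum of
$$\|Z\|_2^2+N|g_1|^2+|g_2|^2/(n\kappa+1)$$
over all $(Z,g_1,g_2)$ that produce the given point. One such choice is $Z=L\xi\theta'$, $g_1=0$, $g_2=\varrho(|A|-U)\theta$. It bounds the minimum by $|L\xi|^2+n\kappa+C$.

By (2.1) and (2.2),
$$|L\xi|^2+|\xi|^2=|y|^2+2\operatorname{Re}A\sum_jP_jy_j^2\le|y|^2+2\operatorname{Re}A-2n\kappa+2 .$$
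Combining these estimates,
$$\mathbf E\,\phi(Hx)\gtrsim\varphi_I(y)\,(2\pi n)^{-n/2}e^{n/2-\operatorname{Re}A}.$$

Insert this bound and (A.4) in (A.3), and integrate over the region of Step 1:
$$1\ge N^{-C}\,\mathbf E|\det H|\;\omega_n\,(2\pi n)^{-n/2}e^{n/2-\operatorname{Re}A}\prod_j|\beta_j| .$$
The lemma follows from (A.2). ∎

### A.3 The Change of Variables

*Proof of Theorem 3.1.* Write the data matrix $X=\Sigma^{1/2}Z$ as
$$X=sv\theta'+Y,\qquad s>0,\quad|v|=|\theta|=1,\quad Y\theta=0,\quad Y'v=0.$$
Almost every $X$ has exactly $2m$ such representations, with $s^2=n\lambda_i$ and $v=\pm v_i$.

The differential of this map has four orthogonal components:
$$ds,\qquad s\,dv-Y\,d\theta,\qquad s\,d\theta-Y'dv,\qquad dY.$$
Regarding $Y$ as a $(p-1)\times(n-1)$ matrix, the Jacobian is therefore
$$\left|\det\begin{bmatrix}sI_{p-1}&-Y\\-Y'&sI_{n-1}\end{bmatrix}\right|=s^{p-n}\,|\det(s^2I_{n-1}-Y'Y)|.$$

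By rotational invariance we may take $\theta=e_1$. The first column of $X$ is then $sv$, which contributes the density $\varphi_\Sigma(sv)$. Each of the other columns is orthogonal to $v$, and contributes $(2\pi v'\Sigma v)^{-1/2}$.

The conditional law of $Y$ is that of $\Sigma^{1/2}Z^\circ$, where $Z^\circ$ is the projection of $Z$ onto the orthogonal complement of $V(\Sigma^{1/2}v,e_1)$. Since $ds=s\,d\lambda/(2\lambda)$, the area formula gives
$$\lambda\rho(\lambda,v)=\frac{\omega_n}4\Big(\frac{2\pi v'\Sigma v}{n\lambda}\Big)^{1/2}\frac{s^p\varphi_\Sigma(sv)}{(2\pi n\lambda\,v'\Sigma v)^{n/2}}\;\mathbf E|\det(n\lambda I_n-Z^{\circ\prime}\Sigma Z^\circ)|.\tag{A.5}$$

Apply (A.1) at the origin of each coset of $V$. It shows that replacing $Z^\circ$ by $Z$ in (A.5) costs at most a factor $N^C$. We may then use Lemma A.1.

Finally, put $\Delta_v=v'\Sigma v/\eta-1$, so that $\lambda\,v'\Sigma v=|\zeta|^2(1+\Delta_v)$. By (2.1) and (2.2), for unit $v$,
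$$s^p\varphi_\Sigma(sv)=\varphi_P(v)\,e^{n(1+\Delta_v)/2-\operatorname{Re}A}\prod_j|1+\beta_j|.$$
On substitution in (A.5), the factors involving $\omega_n$, $|\zeta|$, $A$ and $\beta_j$ cancel. What remains is
$$\lambda\rho(\lambda,v)\le N^C(v'\Sigma v/\lambda)^{1/2}\,\varphi_P(v)\,e^{n\Delta_v/2}(1+\Delta_v)^{-n/2}.\qquad∎$$
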